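# SPARSE POSITIVE DEFINITE COVARIANCE ESTIMATION OVER $\ell_q$ BALLS: SHARP EXPONENTS AND LOGARITHMIC RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive definite penalized estimators are meant to repair the indefiniteness of thresholding while keeping its sparsity and accuracy. We determine the cost of this repair when the rows of a $d\times d$ covariance matrix lie in a fixed $\ell_q$ ball with $1<q<2$ and the loss is the squared Frobenius error per row. From $n$ Gaussian samples, thresholding attains the rate $(\log d/n)^{1-q/2}$. We prove that for $d\ge n\gg\log d$ and standard tuning, the positive definite estimators with the $\ell_1$, SCAD or MCP penalty have worst-case loss $\min\{1,d^{1-1/q}\sqrt{\log d/n}\}$, up to powers of $\log n$. For $d=n^\beta$ with $\beta\ge q/(2q-2)$, they converge only logarithmically. The obstruction applies to every sparse positive semidefinite estimator. For $d\ge k^{1+\eta}$ with fixed $\eta>0$, the best positive semidefinite approximation with $k$ nonzero entries per row has worst-case error $\min\{1,d^{2-2/q}/k\}$, up to powers of $\log k$. Both rates persist, up to subpolynomial factors, when all eigenvalues lie in any fixed neighborhood of one.

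***Index Terms*—** Covariance estimation, approximate sparsity, positive definiteness, non-convex penalty, expander graphs.

## 1. INTRODUCTION

A covariance estimate is often used as the input of another procedure, such as a classifier, a beamformer or a portfolio rule. In high dimensions one would like it to be accurate, sparse and positive definite at once.

Thresholding the sample covariance matrix (SCM) gives the first two properties [1–3]. It does not need exact sparsity. If the rows of the true matrix lie in an $\ell_q$ ball, its squared Frobenius error per row is $O((\log d/n)^{1-q/2})$ for every $0<q<2$ [4]. However, thresholding does not preserve positive definiteness [5], and projecting onto the positive semidefinite (PSD) cone can fill in all the zeros.

To obtain all three properties, Rothman [6] combined the $\ell_1$ penalty with a log-determinant barrier, and Xue, Ma and Zou [7] combined it with an eigenvalue constraint. Wei and Zhao [8] used non-convex penalties such as SCAD [9] and MCP [10]. They showed that a majorization-minimization (MM) algorithm reaches the oracle rate for exactly sparse matrices under a minimum signal strength condition. These results, and the accompanying simulations, suggest that positive definiteness costs nothing.

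Under approximate sparsity there is a difficulty: a sparse truncation of the true matrix need not be PSD, as noted for precision matrices in [11]. The relevant question is then how well a PSD matrix can be approximated by matrices that are both sparse and PSD. To our knowledge, this error has not been determined over $\ell_q$ balls with $q>1$. The closest lower bound we know is that of Zhang, Wainwright and Jordan [12], who showed that separable penalties can be confined to a slow polynomial rate in regression. Their obstruction comes from the design matrix, and other sparse estimators avoid it.

In this paper, we determine the approximation error for $1<q<2$, up to logarithms, when the number $k$ of nonzero entries per row is polynomially smaller than $d$. Uniformly in $d$, error $\delta$ requires $k=\exp(\delta^{-\Theta(1)})$, whereas polynomially many entries suffice without definiteness. From this we obtain the rate of the penalized estimators for $d\ge n\gg\log d$. The lower bound covers every barrier parameter, every MM stage, every local minimizer, and every regularization parameter at or above the standard level. The polynomial exponents are unchanged under the bounded eigenvalue condition of [8].

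## 2. PROBLEM FORMULATION

For a matrix $M$, let $M_{\rm off}$ be its off-diagonal part, let $\|M\|$ be its spectral norm, and put

$$\|M\|_1=\sum_{i,j}|M_{ij}|,\qquad \|M\|_{\max}=\max_{i,j}|M_{ij}|,\qquad |M|_q=\max_i\Big(\sum_j|M_{ij}|^q\Big)^{1/q}.$$

The $t\times t$ all-ones matrix is $J_t$. A $d\times d$ matrix is *$k$-sparse* if it has at most $kd$ nonzero off-diagonal entries. The loss is

$$\operatorname{err}(B,\Sigma)=\|B-\Sigma\|_F^2/d .$$

Let $S$ be the SCM of $n$ observations. For $\lambda>0$ and $\tau,\epsilon\ge0$, consider

$$\min_{\Sigma\succeq\epsilon I}\Big\{\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\sum_{i\ne j}p_\lambda(|\Sigma_{ij}|)\Big\},\tag{1}$$

where the barrier is omitted if $\tau=0$. This includes the problems of [7, 8] and the covariance form of [6].

**Assumption 1.** *For every $\lambda>0$, the function $p_\lambda$ is concave and differentiable on $[0,\infty)$, with $0\le p'_\lambda\le\lambda$ and $p'_\lambda(c_0\lambda)\ge\lambda/2$. Here $c_0\in(0,1]$ is a constant.*

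The $\ell_1$ penalty, SCAD and MCP all satisfy Assumption 1.

## 3. OPTIMIZATION ALGORITHM

Given a current iterate $\widetilde\Sigma$, the MM algorithm of [8] sets $\Lambda_{ij}=p'_\lambda(|\widetilde\Sigma_{ij}|)$ for $i\ne j$ and $\Lambda_{ii}=0$. It then computes

$$\widehat\Sigma=\arg\min_{\Sigma\succeq\epsilon I}\Big\{\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|\Lambda\odot\Sigma\|_1\Big\}.\tag{2}$$

**Definition 2.** A *penalized estimate* is either a matrix obtained from $I$ by one or more steps (2), or a fixed point of (2).

Up to an additive constant, the convex objective in (2) majorizes that in (1) and touches it at $\widetilde\Sigma$. Hence every local minimizer of (1) is a penalized estimate.

## 4. THEORETICAL RESULTS

### 4.1. Assumptions

Fix $R>1$ and $\kappa>1$, and define

$$\mathcal U_q=\{\Sigma\succ0:\ |\Sigma|_q\le R\},\qquad \mathcal U_{q,\kappa}=\{\Sigma\in\mathcal U_q:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$

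For $1<q<2$ we write $\alpha=1-1/q\in(0,1/2)$. Constants $c,C$ and those implicit in $\lesssim$ may depend on fixed parameters such as $q,R,\kappa,c_0,\eta$, but never on $n,d,k$.

**Assumption 3.** *The observations are independent $N(0,\Sigma^*)$ vectors with $\Sigma^*\in\mathcal U_q$. Moreover, $d\ge n$, $d\ge 3$, and $\log d/n$ is below a sufficiently small constant.*

By Bernstein's inequality and a union bound, there is a constant $A_0\ge1$ such that, with $\lambda_0=A_0\sqrt{\log d/n}$, the event

$$\mathcal A=\{\|S-\Sigma^*\|_{\max}\le c_0\lambda_0/4\}$$

has probability at least $1-1/d$. The sampling model is used only through this event. By *standard tuning* we mean $\lambda=\lambda_0$, $\tau\le\lambda_0^2$ and $\epsilon\le\lambda_0$.

### 4.2. Statistical Analysis

The main theorem gives the rate of the penalized estimates.

**Theorem 4.** *Let $1<q<2$, suppose that Assumptions 1 and 3 hold, and put $\psi=\min\{1,\lambda_0d^{\alpha}\}$.*

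*(a) There is $\Sigma^*\in\mathcal U_q$ such that, on $\mathcal A$, every penalized estimate with $\lambda\ge\lambda_0$ and arbitrary $\tau,\epsilon\ge0$ satisfies*
$$\operatorname{err}(\widehat\Sigma,\Sigma^*)\gtrsim\psi\,(\log n)^{-11}.$$

*(b) There is $\Sigma^*\in\mathcal U_{q,\kappa}$ for which the same holds with the lower bound $\psi\,e^{-C\sqrt{\log n}}$.*

*(c) For every $\Sigma^*\in\mathcal U_q$, on $\mathcal A$, every penalized estimate with standard tuning satisfies*
$$\operatorname{err}(\widehat\Sigma,\Sigma^*)\lesssim\min\Big\{\psi,\ \Big(\frac{\log\log(1/\lambda_0)}{\log(1/\lambda_0)}\Big)^{4/q-2}\Big\}.$$

Parts (a) and (b) hold simultaneously over the stated parameters, which may therefore be chosen from the data.

**Remark 5.** On $\mathcal A$, soft thresholding at level $\lambda_0$ has off-diagonal errors at most $\min\{|\Sigma^*_{ij}|,2\lambda_0\}$. It is $O(\lambda_0^{-q})$-sparse and has loss $O(\lambda_0^{2-q})$. Its projection onto the PSD cone has no larger loss. For $0<q\le1$, Lemma 10(b) below gives the same rate for the penalized estimates with standard tuning. The deterioration in Theorem 4 thus begins exactly at $q=1$. There is no conflict with [8], because we do not assume a minimum signal strength.

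The cause of the deterioration does not depend on the estimator. Define

$$\mathcal E_k(\mathcal U)=\sup_{\Sigma\in\mathcal U}\ \min\{\operatorname{err}(B,\Sigma):\ B\succeq0,\ B\text{ is }k\text{-sparse}\}.$$

Without the constraint $B\succeq0$, this quantity would be $O(k^{1-2/q})$ on $\mathcal U_q$, for all $d$.

**Theorem 6.** *Let $1<q<2$ and $\eta>0$. Let $k$ exceed a sufficiently large constant, and put $\phi=\min\{1,d^{2\alpha}/k\}$. If $d\ge k^{1+\eta}$, then*
$$\mathcal E_k(\mathcal U_q)\gtrsim\phi\,(\log k)^{-11},\qquad \mathcal E_k(\mathcal U_{q,\kappa})\ge\phi\,e^{-C\sqrt{\log k}}.$$
*For every $d$,*
$$\mathcal E_k(\mathcal U_q)\lesssim\min\Big\{\phi\log k,\ \Big(\frac{\log\log k}{\log k}\Big)^{4/q-2}\Big\}.$$

In particular, as $\delta\to0$, the least $k$ for which $\mathcal E_k(\mathcal U_q)\le\delta$ in all dimensions is $\exp(\delta^{-\Theta(1)})$. On $\mathcal U_{q,\kappa}$ it is at least $\exp(c\log^2(1/\delta))$. We next specialize to polynomially growing dimension.

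**Corollary 7.** *Let $1<q<2$ and $d=\lceil n^\beta\rceil$ with $\beta\ge1$ fixed, and let $n\to\infty$ under Assumptions 1 and 3.*

*(a) On both $\mathcal U_q$ and $\mathcal U_{q,\kappa}$, the worst-case loss on $\mathcal A$ of a penalized estimate with standard tuning is*
$$n^{-\max\{1/2-\alpha\beta,\,0\}+o(1)}.$$
*If $\beta\ge1/(2\alpha)$, this loss is $(\log n)^{-\Theta(1)}$ on $\mathcal U_q$.*

*(b) On either class, the sparsity that is necessary and sufficient for a PSD estimator to have loss $O(\lambda_0^{2-q})$ with high probability is $k=n^{2\alpha\beta+1-q/2+o(1)}$.*

*(c) If $\beta>1/(2\alpha)$, there is a precision matrix $\Theta^*\in\mathcal U_{q,\kappa}$ such that, for any data and any $\lambda\ge n^{-1/2}$, the graphical lasso*
$$\widehat\Theta\in\arg\min_{\Theta\succ0}\{\langle S,\Theta\rangle-\log\det\Theta+\lambda\|\Theta_{\rm off}\|_1\}$$
*satisfies $\operatorname{err}(\widehat\Theta,\Theta^*)\ge e^{-C\sqrt{\log n}}$.*

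For example, take $q=4/3$ and $d=n^2$. Thresholding has loss at most $n^{-1/3+o(1)}$. The penalized estimates have no polynomial rate, even if every eigenvalue of $\Sigma^*$ lies in $[0.99,1.01]$.

## 5. PROOFS

All lower bounds follow from one statement.

**Proposition 8.** *Let $q,\eta,k,\phi$ be as in Theorem 6, and let $d\ge k^{1+\eta}$. Let $(\mathcal U,\omega)$ be either $(\mathcal U_q,\ C\log^{11}k)$ or $(\mathcal U_{q,\kappa},\ e^{C\sqrt{\log k}})$. There are $\Sigma\in\mathcal U$ and $0<\sigma\le\sqrt\phi$ such that $\|\Sigma_{\rm off}\|_F^2\le\sigma^2d$ and*

$$B\succeq0,\quad \|B_{\rm off}\|_1\le2\sigma\sqrt k\,d\quad\Longrightarrow\quad \operatorname{err}(B,\Sigma)\ge\phi/\omega .\tag{3}$$

The idea is as follows. If $P$ is a rapidly mixing walk on a sparse graph with $t$ vertices, then $I-2P+2J_t/t$ is well conditioned. Its tiny entries $2/t$ are needed for definiteness, much like the ghost projections of [13]. In this simple example, however, $J_t/t$ can be replaced by another sparse walk. To prevent such repairs, we replace each vertex by a copy of $\mathbb R^r$ with its own orthonormal basis. Neighboring bases will differ by matrices of small row $\ell_1$ norm, while almost all pairs of bases will be nearly unbiased.

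In Sections 5.1–5.3, let $D=\min\{d,k^{1/(2\alpha)}\}$. Then

$$\phi=D^{2\alpha}/k,\qquad \log D\asymp\log k,\qquad D\ge k^{1+\eta'},$$

where $\eta'=\min\{\eta,1/(2\alpha)-1\}>0$.

### 5.1. A Lifting and a Dual Certificate

Let $G=\mathbb F_2^{\log_2 r}$, where $r$ is a power of two. For $f:G\to\{\pm1\}$, put

$$\widehat f(x)=r^{-1}\sum_{u\in G}f(u)(-1)^{u\cdot x},\qquad O_f=\big(\widehat f(x+x')\big)_{x,x'\in G}.$$

The matrix $O_f$ is the conjugate of $\operatorname{diag}(f)$ by the normalized Hadamard matrix. It is therefore symmetric and orthogonal, and $O_fO_g=O_{fg}$.

Take sign functions $f_z$ indexed by a set $Z$ of size $t$, and an integer $s\ge1$. Put $d_0=trs$. For a symmetric matrix $K$ indexed by $Z$, let $K^\uparrow$ be the $d_0\times d_0$ matrix with blocks

$$K_{zz'}\,O_{f_zf_{z'}}\otimes J_s/s .$$

Then $K^\uparrow=U(K\otimes I_r)U^\top$, where $U$ is block diagonal with blocks $O_{f_z}\otimes\mathbf 1_s/\sqrt s$, so that $U^\top U=I$. Thus $K^\uparrow$ has the spectrum of $K$, with zero added if $s>1$. Moreover,

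$$\langle K^\uparrow,M^\uparrow\rangle=r\langle K,M\rangle,\qquad \operatorname{tr}K^\uparrow=r\operatorname{tr}K .$$

We also have

$$|K^\uparrow|_q\le s^{-\alpha}|K|_1\max_{K_{zz'}\ne0}\|\widehat{f_zf_{z'}}\|_1,\qquad |(J_t/t)^\uparrow|_q\le\sqrt r\,d_0^{-\alpha}.\tag{4}$$

The first bound holds because tensoring with $J_s/s$ multiplies row $\ell_q$ norms by $s^{-\alpha}$. The second is Hölder's inequality, since each row of $(J_t/t)^\uparrow$ has squared Euclidean norm $r/d_0$.

**Lemma 9.** *Let $N$ be a symmetric $0/1$ matrix indexed by $Z$, with unit diagonal and at most $V$ ones per row. Suppose that, for some $\mu,h>0$ and $\vartheta\in\mathbb R$,*
$$\|\widehat{f_zf_{z'}}\|_\infty\le\mu\ \text{ whenever }N_{zz'}=0,\qquad \langle N,\vartheta I+K\rangle\le-ht .$$
*Let $d\ge d_0$. Let $\Sigma$ be the $d\times d$ block diagonal matrix formed by $\lfloor d/d_0\rfloor$ copies of $\vartheta I+K^\uparrow$ and a final diagonal block. Then every $B\succeq0$ with $\|B_{\rm off}\|_1\le hd/(4\mu)$ satisfies*
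$$\operatorname{err}(B,\Sigma)\ge h^2/(8sV).$$

*Proof.* Let $d_1=d_0\lfloor d/d_0\rfloor\ge d/2$. Form block diagonal matrices $\Phi$ and $W$ from copies of $J_t^\uparrow$ and $N^\uparrow$, respectively, with zero final blocks. Then

$$\Phi\succeq0,\qquad \langle W,\Sigma\rangle\le-hd_1/s,\qquad \|W\|_F^2\le Vd_1/s .$$

The matrix $\Phi-W$ has zero diagonal and entries of magnitude at most $\mu/s$. Since $\langle\Phi,B\rangle\ge0$,

$$\langle W,B\rangle\ge-(\mu/s)\|B_{\rm off}\|_1\ge-hd_1/(2s).$$

Hence $\langle W,B-\Sigma\rangle\ge hd_1/(2s)$. The Cauchy–Schwarz inequality gives $\|B-\Sigma\|_F^2\ge h^2d_1/(4sV)$. ∎

### 5.2. Proof of Proposition 8 for $\mathcal U_q$

We subdivide the edges of an expander and change the basis one step at a time along each path, as in the clock construction of [14]. Let $\ell$ be the power of two with $\log D\le\ell<2\log D$. Put $T=\ell^2$ and $s=1$. The sizes $t$ and $r$ will be chosen in Step 3 so that $tr\le D$.

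**Step 1: the graph.** For every even $t_0\ge4$, there is a 3-regular graph on $t_0$ vertices whose Laplacian spectral gap is at least an absolute constant [15]. Replace each edge by a path of length $T$. The resulting graph has vertex set $Z$ of size $t\in[t_0T,\,3t_0T/2]$. Let $L$ be its Laplacian.

For $F\in\mathbb R^Z$, let $\bar F$ be its mean over the original vertices. Let $E_e$ be the contribution of path $e$ to $F^\top LF$. The original spectral gap and the Cauchy–Schwarz inequality along paths give

$$\sum_{v\text{ original}}(F_v-\bar F)^2\le CT\,F^\top LF .$$

If $z$ lies on a path $e$ with endpoint $v$, then $(F_z-\bar F)^2\le2(F_v-\bar F)^2+2TE_e$. Summing gives $\sum_z(F_z-\bar F)^2\le CT^2F^\top LF$. Thus $L$ has spectral gap at least $2\gamma$, where $\gamma=cT^{-2}\le1$.

For a scale $\rho>0$ to be chosen, set

$$\vartheta=0,\qquad K=\rho\,(L-\gamma I+2\gamma J_t/t).$$

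Then $\rho\gamma I\preceq K\preceq6\rho I$.

Assign to each $z$ one original edge $e(z)$ whose path contains it. Put $N_{zz'}=1$ exactly when $e(z)$ and $e(z')$ have a common endpoint. We may take $V=10T$. The support of $N$ contains that of $L$, so $\langle N,L\rangle=0$. If $t_0\ge40$, then

$$\langle N,K\rangle\le\rho\gamma(-t+2V)\le-\rho\gamma t/2 .$$

We may therefore take $h=\rho\gamma/2$.

**Step 2: the signs.** We use the isolation argument of [16]. Draw a uniformly random affine map from $G$ to $\mathbb F_2^{\log_2(2\ell)}$. Let $g=-1$ on its zero set and $g=1$ elsewhere. The indicator of an affine subspace has Fourier $\ell_1$ norm one, so $\|\widehat g\|_1\le3$.

The events $\{g(u)=-1\}$ are pairwise independent and have probability $1/(2\ell)$. Among $w\le\ell$ distinct points, exactly one of these events occurs with probability at least $w/(4\ell)$. At least one occurs with probability at most $1/2$. Consequently,

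$$0\le\mathbb E\prod_{i=1}^wg(u_i)\le1-\frac{w}{2\ell}.\tag{5}$$

For each original vertex $v$, draw independent copies $g_{v,1},\dots,g_{v,T}$ of $g$. Orient the original edges. At position $j\in\{0,\dots,T\}$ on the path from $v$ to $v'$, define

$$f_z=\prod_{i\le j}g_{v',i}\prod_{i>j}g_{v,i}.$$

This is consistent at the original vertices. For adjacent $z,z'$, the product $f_zf_{z'}$ has two factors, so $\|\widehat{f_zf_{z'}}\|_1\le9$.

If $N_{zz'}=0$, then $f=f_zf_{z'}$ is a product of $2T$ independent copies of $g$. By (5), the product of its values at $w\le\ell$ distinct points has mean in $[0,e^{-w\ell}]\subseteq[0,r^{-w}]$. Let $\xi_u$, $u\in G$, be independent signs with mean $1/r$. Expanding the $\ell$th power, comparing terms, and applying Hoeffding's inequality gives

$$\mathbb E\big(r\widehat f(x)\big)^\ell\le\mathbb E\Big(\sum_u\xi_u\Big)^\ell\le(C\sqrt{\ell r})^\ell .$$

Since $\ell$ is even, Markov's inequality shows that $|\widehat f(x)|$ exceeds

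$$\mu=e^3C\sqrt{\ell/r}$$

with probability at most $e^{-3\ell}$. There are at most $t^2r\le e^{2\ell}$ triples $(z,z',x)$. Hence some realization satisfies the hypothesis of Lemma 9 with this $\mu$.

**Step 3: the parameters.** Let $r$ be the least power of two for which $\mu\le\gamma/(96\sqrt k)$. Then $\gamma\sqrt r\asymp\sqrt{k\ell}$, and $rT\asymp k\ell^{11}=o(D)$. Let $t_0$ be the largest even integer with $3t_0Tr/2\le D$. For large $k$ we have $t_0\ge40$ and $d_0\asymp D$. By (4),

$$|K^\uparrow|_q\le\rho\,(54+2\gamma\sqrt r\,d_0^{-\alpha})\le C\rho\sqrt{\ell/\phi}.$$

Choose $\rho=c\sqrt{\phi/\ell}$ with $c$ small, and use $\rho I$ as the final block. Then $\Sigma\in\mathcal U_q$. With $\sigma=6\rho\le\sqrt\phi$, we have $\|\Sigma_{\rm off}\|_F^2\le\sigma^2d$ and $h/(4\mu)\ge2\sigma\sqrt k$. Lemma 9 gives (3), because

$$h^2/(8V)\asymp\rho^2T^{-5}\asymp\phi\,\ell^{-11}.\qquad∎$$

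### 5.3. Proof of Proposition 8 for $\mathcal U_{q,\kappa}$

Subdivision destroys the constant spectral gap, so the bases must now be constructed algebraically.

**Step 1: the graph.** Let $\mathcal R=\mathbb F_2[y]/(y^m)$ and $Z=SL_3(\mathcal R)$, so that $t=168\cdot2^{8(m-1)}$. The group $SL_3(\mathbb F_2[y])$ is generated by the twelve involutions $I+e_{ij}$ and $I+ye_{ij}$, $i\ne j$. It maps onto $Z$ and has Kazhdan's property (T) [17]. By Margulis's argument [18], the lazy random walk on $Z$ that multiplies on the right by these generators has a spectral gap bounded below independently of $m$.

Let $P$ be the $b$-step transition matrix of this walk. For a constant $b=b(\kappa)$,

$$0\preceq P-J_t/t\preceq\tfrac12(1-\kappa^{-1})I .$$

Set $\vartheta=1$ and $K=-2(P-J_t/t)$, and use the identity as the final block. Then $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Step 2: the parameters.** Put $\ell=\lceil\sqrt{\log_2D}\rceil$ and $C_0=\max\{20,(3b+1)/\alpha\}$. Let $r=4^a$ be the largest power of four not exceeding $4^{-\ell}D^{2\alpha}$, and let $s=\lceil2^{C_0\ell}/\phi\rceil$. Then $a\le\ell^2$ and $rs\le2^{C_0\ell+1}k$.

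Choose the largest $m$ for which $trs\le D$. For large $k$, this gives $d_0\ge D/256$ and $t\ge k^{\eta'/2}$. In particular,

$$m\ge2\ell,\qquad \ell>3b,\qquad t\ge4\cdot8^{9\ell}.$$

**Step 3: a rank metric on $Z$.** Let $\pi$ be the $\mathbb F_2$-linear map on $\mathcal R^3$ that keeps, in each coordinate, the terms of degree less than $\ell$. Define the $\mathbb F_2$-linear maps $M_z=z\pi z^{-1}$. Every $g\in Z$ preserves $y^\ell\mathcal R^3$, so $\pi g=\pi g\pi$. With $g=z^{-1}z'$, we obtain

$$\operatorname{rank}(M_{z'}-M_z)=\operatorname{rank}(g\pi-\pi g)=\operatorname{rank}\big((I-\pi)g\pi\big).$$

Put $N_{zz'}=1$ exactly when this rank is less than $\ell$.

If $P_{zz'}\ne0$, then the entries of $g$ have degree at most $b$. The range of $(I-\pi)g\pi$ then involves only the degrees $\ell,\dots,\ell+b-1$. The rank is at most $3b$, and $N_{zz'}=1$.

To count the ones in a row of $N$, suppose that $N_{zz'}=1$. Each of the nine blocks of $(I-\pi)g\pi$ has rank less than $\ell$. Hence each entry of $g$ satisfies an equation $g_{ij}F=F'$ in $\mathcal R$, where $F\ne0$ and $F,F'$ have degree less than $\ell$. There are at most $4^\ell$ pairs $(F,F')$. Each equation has at most $2^\ell$ solutions, because $F$ is a unit times $y^j$ for some $j<\ell$. Thus we may take $V=8^{9\ell}$, and

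$$\langle N,I+K\rangle\le t-2t+2V\le-t/2 .$$

We may therefore take $h=1/2$.

**Step 4: the signs.** We use quadratic phases, a standard source of nearly unbiased bases [19]. Let $M_z^{\oplus\ell}$ be the direct sum of $\ell$ copies of $M_z$. Draw independent uniform binary matrices $G_1,G_2$ of sizes $a\times3m\ell$ and $3m\ell\times a$. On $G=\mathbb F_2^a\times\mathbb F_2^a$, define

$$A_z=G_1M_z^{\oplus\ell}G_2,\qquad f_z(u,v)=(-1)^{u^\top A_zv}.$$

Suppose that $A_z+A_{z'}$ has rank $j$. An invertible linear change of variables turns $f_zf_{z'}$ into $\prod_{i\le j}(-1)^{u_iv_i}$. Its Fourier transform therefore has $\ell_1$ norm $2^j$ and $\ell_\infty$ norm $2^{-j}$. In particular,

$$\|\widehat{f_zf_{z'}}\|_1\le2^{3b\ell}\quad\text{whenever }P_{zz'}\ne0 .$$

A uniform binary $n_1\times n_2$ matrix with $n_1\le n_2$ has rank at most $n_1-j$ with probability at most $4\cdot2^{-j^2}$. This follows from a union bound over the at most $4\cdot2^{j(n_1-j)}$ subspaces of dimension $j$ that could lie in its left kernel.

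If $N_{zz'}=0$, then $M_z^{\oplus\ell}+M_{z'}^{\oplus\ell}$ has rank at least $\ell^2\ge a$. Apply the preceding bound with $j=2\ell$, first to multiplication by $G_1$ and then to multiplication by $G_2$. This gives $\operatorname{rank}(A_z+A_{z'})\ge a-4\ell$, except with probability at most $8\cdot2^{-4\ell^2}$. There are at most $t^2\le2^{2\ell^2}$ pairs. Hence some realization satisfies the hypothesis of Lemma 9 with $\mu=2^{4\ell}/\sqrt r$.

**Step 5: verification.** By (4), for large $k$,

$$|K^\uparrow|_q\le2s^{-\alpha}2^{3b\ell}+2\sqrt r\,d_0^{-\alpha}\le34\cdot2^{-\ell}\le R-1 .$$

So $\Sigma\in\mathcal U_{q,\kappa}$. Put $\sigma=s^{-1/2}\le\sqrt\phi$. Since $\|K\|\le1$, we have $\|K^\uparrow\|_F^2\le rt=d_0/s$, and thus $\|\Sigma_{\rm off}\|_F^2\le\sigma^2d$. Also,

$$\frac h{4\mu}=2^{-4\ell-3}\sqrt r\ge2^{-5\ell-4}\sqrt{k\phi}\ge2\sigma\sqrt k .$$

Lemma 9 gives (3), because $1/(32sV)\ge\phi\,2^{-C\ell}$. ∎

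### 5.4. Proof of Theorem 6

**Lower bounds.** Take $\Sigma$ and $\sigma$ from Proposition 8. Applying (3) to the diagonal part of $\Sigma$ shows that

$$\sigma^2\ge\phi/\omega .\tag{6}$$

Let $B\succeq0$ be $k$-sparse. If $\operatorname{err}(B,\Sigma)>\sigma^2$, then (6) gives the claim. Otherwise $\|B_{\rm off}\|_F\le2\sigma\sqrt d$, so $\|B_{\rm off}\|_1\le2\sigma\sqrt k\,d$ and (3) applies.

**First upper bound.** Let $\Sigma\in\mathcal U_q$. If $d^{2\alpha}>k$, take $B=0$. Otherwise we use random sparsification [20]. Draw $(i,j)$ with probability $|\Sigma_{ij}|/\|\Sigma\|_1$, and let

$$X=\tfrac12\|\Sigma\|_1\operatorname{sgn}(\Sigma_{ij})(e_ie_j^\top+e_je_i^\top).$$

Hölder's inequality gives $|\Sigma|_1\le Rd^\alpha$. Hence

$$\mathbb EX=\Sigma,\qquad \|X\|\le Rd^{1+\alpha},\qquad \|\mathbb EX^2\|\le R^2d^{1+2\alpha}.$$

The average $\bar X$ of $m=\lfloor kd/2\rfloor$ independent copies is $k$-sparse. The matrix Bernstein inequality [21, Corollary 6.2.1] and $\log(2d)\lesssim\log k$ yield

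$$\mathbb E\|\bar X-\Sigma\|\lesssim\sqrt{\frac{d^{1+2\alpha}\log(2d)}m}+\frac{d^{1+\alpha}\log(2d)}m\lesssim\sqrt{\phi\log k}.$$

For a realization satisfying this bound, take $B=\bar X+\|\bar X-\Sigma\|I\succeq\Sigma$. It is $k$-sparse and has loss $O(\phi\log k)$.

**Second upper bound.** Let $A$ keep the entries of $\Sigma$ whose magnitude exceeds $\theta$. It has at most $R^q\theta^{-q}$ nonzero entries per row, and

$$\operatorname{err}(A,\Sigma)\le R^q\theta^{2-q},\qquad \|A\|\le|A|_1\le M:=R^q\theta^{1-q}.$$

Let $j=\lceil\theta^{-q/2}\rceil$. By Jackson's theorem, after adding a constant, there is a polynomial $g$ of degree at most $j$ with

$$0\le g(x)-\max\{x,0\}\le CM/j\quad\text{on }[-M,M].$$

Put $B=g(A)\succeq0$. Projection onto the PSD cone does not increase the Frobenius distance to $\Sigma$. Therefore

$$\|B-\Sigma\|_F\le\|A-\Sigma\|_F+CM\sqrt d/j\lesssim\theta^{1-q/2}\sqrt d .$$

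Each row of $B$ has at most $(1+R^q\theta^{-q})^j$ nonzero entries. For $\theta^{-q/2}=\log k/(3\log\log k)$ and large $k$, this number is at most $k$, and $\theta^{2-q}$ has the claimed order. ∎

### 5.5. Proof of Theorem 4

The next lemma adapts the contraction argument for multistage convex relaxation [22, 8].

**Lemma 10.** *Suppose that Assumption 1 holds and $\nu:=\|S-\Sigma^*\|_{\max}\le c_0\lambda/4$. Let $\widehat\Sigma$ be a penalized estimate.*

*(a) For all $\tau,\epsilon\ge0$, we have $\|\widehat\Sigma_{\rm off}\|_1\le4\|\Sigma^*_{\rm off}\|_F^2/(c_0\lambda)$.*

*(b) If $\tau\le\lambda^2$ and $\epsilon\le\lambda$, then for every $B\succeq0$,*
$$\|\widehat\Sigma-\Sigma^*\|_F^2\lesssim Q:=\|B-\Sigma^*\|_F^2+\sum_{i\ne j}\min\{\lambda^2,\lambda|B_{ij}|\}+d\lambda^2 .$$

*Proof.* Optimality in (2) gives a subgradient $\Xi$ of $\|\cdot\|_1$ at $\widehat\Sigma$ such that, for all $B\succeq\epsilon I$,

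$$\langle\widehat\Sigma-S+\Lambda\odot\Xi,\ \widehat\Sigma-B\rangle\le\tau\big(d-\langle\widehat\Sigma^{-1},B\rangle\big).\tag{7}$$

The right side is read as zero if $\tau=0$.

(a) Let $B$ be the diagonal part of $\widehat\Sigma$. The right side of (7) is nonpositive, since $(\widehat\Sigma^{-1})_{ii}\widehat\Sigma_{ii}\ge1$ when $\tau>0$. Put $X=\widehat\Sigma_{\rm off}$ and $\widetilde X=\widetilde\Sigma_{\rm off}$. Considering the cases $|\widetilde X_{ij}|\le c_0\lambda$ and $|\widetilde X_{ij}|>c_0\lambda$ shows that

$$\Lambda_{ij}-\nu\ge c_0\lambda/4-|\widetilde X_{ij}|/2\qquad(i\ne j).$$

Thus (7) yields

$$\|X\|_F^2+\frac{c_0\lambda}4\|X\|_1\le\Big(\|\Sigma^*_{\rm off}\|_F+\tfrac12\|\widetilde X\|_F\Big)\|X\|_F .$$

By induction from $\widetilde X=0$, or directly at a fixed point, both $\|X\|_F$ and $\|\widetilde X\|_F$ are at most $2\|\Sigma^*_{\rm off}\|_F$. Hence

$$\frac{c_0\lambda}4\|X\|_1\le2\|\Sigma^*_{\rm off}\|_F\|X\|_F-\|X\|_F^2\le\|\Sigma^*_{\rm off}\|_F^2 .$$

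(b) Replacing $B$ by $B+\epsilon I$ increases $Q$ by at most a constant factor, so assume that $B\succeq\epsilon I$. Put $\Delta=\widehat\Sigma-B$ and $\widetilde\Delta=\widetilde\Sigma-B$. By (7) and $\tau d\le Q$,

$$\|\Delta\|_F^2\le\sqrt Q\,\|\Delta\|_F+\sum_{i,j}\big(\nu|\Delta_{ij}|-\Lambda_{ij}\Xi_{ij}\Delta_{ij}\big)+Q .$$

Let $\mathcal J$ consist of the diagonal and the positions where $|B_{ij}|>c_0\lambda/2$. Then $\lambda^2|\mathcal J|\lesssim Q$, so these positions contribute at most $C\sqrt Q\|\Delta\|_F$ to the sum.

Outside $\mathcal J$, use $\Xi_{ij}\Delta_{ij}\ge|\Delta_{ij}|-2|B_{ij}|$. Each summand is then at most

$$(\nu-\Lambda_{ij})|\Delta_{ij}|+2\lambda|B_{ij}| .$$

The second terms sum to at most $2Q$. The first term is nonpositive unless $|\widetilde\Sigma_{ij}|>c_0\lambda$, in which case $\nu\le|\widetilde\Delta_{ij}|/2$. Therefore

$$\|\Delta\|_F^2\le\Big(C\sqrt Q+\tfrac12\|\widetilde\Delta\|_F\Big)\|\Delta\|_F+3Q .$$

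It follows that $\|\Delta\|_F\le C'\sqrt Q+\frac12\|\widetilde\Delta\|_F$. At the first stage $\widetilde\Sigma=I$, and the last term can be omitted. Induction, or the fixed point property, gives $\|\Delta\|_F\le2C'\sqrt Q$. ∎

**Parts (a) and (b) of Theorem 4.** Put $C_1=4/c_0$ and $k=C_1^2\psi/\lambda_0^2$. Then $\psi/C_1^2\le\phi\le\psi$. Since $1/\lambda_0\le\sqrt n\le\sqrt d$,

$$1/\lambda_0\le k\le C_1^2\min\{n,\ d^{\alpha+1/2}\}.$$

As $\alpha+1/2<1$ and $\lambda_0$ is small, Proposition 8 applies with some $\eta=\eta(q)>0$. Let $\Sigma^*$ be the matrix it provides. On $\mathcal A$, Lemma 10(a) gives, for every $\lambda\ge\lambda_0$,

$$\|\widehat\Sigma_{\rm off}\|_1\le C_1\sigma^2d/\lambda_0\le\sigma\sqrt k\,d .$$

Now apply (3) and $\log k\lesssim\log n$.

**Part (c).** Lemma 10(b) with $B=\Sigma^*$ gives loss $O(\lambda_0d^\alpha)$, because $|\Sigma^*|_1\le Rd^\alpha$. Next let $k=1/\lambda_0$, and take $B$ to be a best $k$-sparse PSD approximation of $\Sigma^*$. This gives loss $O(\mathcal E_k(\mathcal U_q)+\lambda_0)$, and Theorem 6 completes the proof. ∎

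For $q\le1$, the choice $B=\Sigma^*$ and the inequality $\min\{\lambda^2,\lambda|x|\}\le\lambda^{2-q}|x|^q$ give the rate stated in Remark 5.

### 5.6. Proof of Corollary 7

Part (a) follows by substitution in Theorem 4.

For (b), take a $k$-sparse PSD matrix nearest to the thresholding estimate. By the triangle inequality and Remark 5, its loss on $\mathcal A$ is $O(\lambda_0^{2-q}+\mathcal E_k(\mathcal U_q))$. By Theorem 6, $k=d^{2\alpha}\lambda_0^{q-2}\log n$ suffices.

Conversely, let $k=n^{2\alpha\beta+1-q/2-\delta}$ with $0<\delta<1-q/2$. The lower bounds of Theorem 6 apply, because

$$2\alpha\beta+1-q/2\le\beta(3-2/q-q/2)<\beta .$$

For some matrix in the class, every $k$-sparse PSD estimate then has loss at least $n^{-(1-q/2)+\delta-o(1)}$.

For (c), use Proposition 8 for $\mathcal U_{q,\kappa}$ with $k=d^{2\alpha}$, so that $\phi=1$. Call the resulting matrix $\Theta^*$. By (6), $\sigma\sqrt k\ge n^{\alpha\beta-o(1)}\ge\sqrt n$ for large $n$. Optimality of $\widehat\Theta$ under rescaling gives

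$$\langle S,\widehat\Theta\rangle+\lambda\|\widehat\Theta_{\rm off}\|_1=d .$$

Hence $\|\widehat\Theta_{\rm off}\|_1\le d\sqrt n$, and (3) applies. ∎

## 6. CONCLUSION

Over $\ell_q$ balls with $1<q<2$, the thresholding rate is compatible with sparsity and with positive definiteness separately. Requiring both changes the rate. We have found the resulting exponents for the penalized estimators and for arbitrary sparse PSD estimators, and they persist for matrices arbitrarily close to the identity in spectral norm.

These are worst-case asymptotic results, and the power 11 of the logarithm has not been optimized. For fixed $\kappa$ and very large $d$, our bounds leave the approximation error between $e^{-C\sqrt{\log k}}$ and a negative power of $\log k$. Regularization parameters below $\lambda_0$ are covered only through Theorem 6, when they produce a sparse estimate.
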